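\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}
\usepackage[T1]{fontenc}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\cV}{\mathcal V}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\par\noindent{\bf Proof.}}{\hfill$\square$\par\medskip}

\begin{document}

\centerline{\Large\bf Random threshold without a noise model:}
\vspace{3pt}
\centerline{\Large\bf the exact price of an unknown null distribution}
\vspace{.5cm}

\tableofcontents
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\paragraph{Abstract}
The random threshold of Lavielle and Lude\~na selects the non-null terms among $n$ observations without a model for these terms, and Keller and Lavielle asked how close it comes to the oracle threshold. The method does need a model for the noise. We show that the oracle can be matched with neither model. The null distribution is only assumed to satisfy a von Mises condition, with unknown extreme value index $\gamma$. The non-null observations, up to half of the sample, are arbitrary. For $\gamma>-1$, which covers Gaussian, Gamma, lognormal and Student noise, a multiscale random threshold makes at most $(1+\delta)c^\star+O_P(1)$ classification errors. Here $\delta>0$ is chosen at will, and $c^\star$, the number of errors of the best threshold in hindsight, may range from $0$ to any prescribed $o(n)$. We determine the best leading constant over all selection rules: it is $1$ for $\gamma>-1$, infinite for $\gamma=-1$, and $2$ for $\gamma<-1$.

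\section{Introduction}

Lavielle and Lude\~na \cite{LL} and Keller and Lavielle \cite{KL} study the recovery of the non-zero means in the model
\begin{equation}\label{eq:model}
Y_i=\mu_i+\varepsilon_i,\qquad i=1,\ldots,n.
\end{equation}
In \cite{KL}, a selection is judged by its number of false detections plus its number of missed terms. The benchmark is the oracle threshold, which minimizes this count knowing which terms are null.

When the noise distribution is known, this problem is well understood. False discovery rate thresholding \cite{BH} at a suitable level attains the Bayes risk in sparse location and scale mixtures \cite{BCFG,NR}. Sharp minimax risks are available \cite{BNST,ACR}. The support line procedure \cite{SXF} approaches the oracle without a parametric alternative, by minimizing an estimate of the loss.

In applications the noise distribution is often unknown \cite{Efron}, and existing guarantees replace it by some other strong information. One option is a Gaussian null with unknown parameters \cite{Efron,RV,KG}. Even then, the Benjamini--Hochberg procedure can be mimicked under arbitrary alternatives only if there are fewer than about $n/\log n$ of them \cite{RV}. A second option is a symmetric null with effects of one sign, so that the opposite tail serves as a control \cite{BC,AC}. A third is a separate sample of pure noise \cite{BLS}. Closer to our setting, \cite{BKS,BB} detect outliers under extreme value conditions alone, by testing the spacings of the largest observations. Their theory calibrates these tests, for contamination confined to the top order statistics. It does not bound the classification error when null and non-null terms overlap.

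The random threshold (RT) of \cite{LL} needs neither an error level nor a model for the non-null terms. Its consistency is proved in \cite{LL,KL} for a known or parametric null, when the two groups separate perfectly in the limit. The simulations of \cite{KL} suggest that it stays close to the oracle when they overlap, and that article ends by asking for a theoretical comparison in this regime.

We take up the question behind this one: how close to the oracle can any rule come, and how much must it know about the noise? It turns out that a regular tail is enough. Under a von Mises condition, with no parametric form, symmetry or control sample, and with arbitrary non-null terms, the best constant $A$ in the inequality
\[
\text{errors of the rule}\ \le\ A\times\text{errors of the oracle}\ +\ O_P(1)
\]
depends only on the extreme value index $\gamma$ of the noise. Its infimum is $1$ if $\gamma>-1$, $+\infty$ if $\gamma=-1$, and $2$ if $\gamma<-1$. The first case includes every von Mises distribution with unbounded right tail. The upper bounds are reached by a multiscale form of RT. They hold for sparse and dense signals, and under weakly dependent noise. To our knowledge, no oracle inequality with a finite constant was previously available in this setting.

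Section~\ref{sec:original} fixes the notation and recalls the principle of RT. Section~\ref{sec:extension} presents the new procedure and its oracle inequality, and Section~\ref{sec:lower} the matching lower bounds. Section~\ref{sec:appli} draws consequences for model~(\ref{eq:model}), and Section~\ref{sec:conclusion} lists what remains open. The two theorems are proved in the appendices.

\section{Oracle threshold and random threshold}\label{sec:original}

\subsection{The binary classification loss}

We observe real scores $Z_1,\ldots,Z_n$, for instance $Z_i=|Y_i|$. Let $I^\star$ be the set of non-null indices, $n_1=|I^\star|$ and $n_0=n-n_1$. A threshold $t$ produces
\[
R(t)=\#\{i:Z_i>t\},\quad V(t)=\#\{i\notin I^\star:Z_i>t\},\quad M(t)=\#\{i\in I^\star:Z_i\le t\}
\]
detections, false detections and missed terms. Only $R$ is observed. The loss of the threshold is $c(t)=V(t)+M(t)$, and
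\begin{equation}\label{eq:identity}
R=n_1-M+V,\qquad c=2V-R+n_1 .
\end{equation}
The oracle loss is $c^\star=\min_t c(t)$. For any selected set $\hat I$, we write $c(\hat I)=|\hat I\triangle I^\star|$.

\subsection{Principle of the original procedure}

Given the null cumulative distribution function (cdf) $F$, RT works with $X_i=-\log(1-F(Z_i))$, which is exponential for null terms. For each $k$ it deletes the $k$ largest values. It then compares the partial sums of the next ones with their conditional expectations for the top of a complete exponential sample. The value of $k$ with the smallest discrepancy estimates $n_1$. The comparison runs over a window of fixed width in \cite{LL}, and over all the remaining data in \cite{KL}.

In terms of~(\ref{eq:identity}), RT looks for an integer $k$ such that $R-k$ resembles the exceedance count of pure noise. We keep this idea, but describe pure noise without reference to $F$.

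\section{Nonparametric extension and oracle properties}\label{sec:extension}

\subsection{Pareto curves}

For $\gamma\in\mathbb R$ and $x>0$, let $\psi_\gamma(x)=\int_x^1u^{-1-\gamma}\,du$. A \emph{Pareto curve of index $\gamma$} is the inverse $G$ of a map
\[
x\longmapsto b+a\,\psi_\gamma(x),\qquad a>0,\ b\in\mathbb R .
\]
We extend $G$ by $0$ to the right of the range of this map, and by $+\infty$ to its left. It is then continuous and non-increasing from $\mathbb R$ to $[0,\infty]$. The curves of a given index are stable under increasing affine changes of variable and under multiplication by positive constants. Those of index $0$ are exponentials, and those of index $-1$ are positive parts of decreasing affine functions.

These are the generalized Pareto tails of Pickands \cite{Pickands}, who also fitted them in Kolmogorov distance. A Pareto curve solves $G'=-G^{1+\gamma}/a$. If $\gamma\ne-1$, adding a non-zero constant to $G$ destroys this form. Therefore $k$ can be read from any stretch of the graph of $k+G$, even when $\gamma$, $a$ and $b$ are unknown.

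\subsection{Multiscale procedure}\label{sec:procedure}

The procedure has three inputs: a tolerance $\eta\in(0,1/16]$, a largest window width $K$, and a number $\tau\in(0,1)$, which defines the set of allowed indices
\[
\Gamma=\{\gamma:\ \tau\le|1+\gamma|\le1/\tau\}.
\]
For $m>0$, an integer $k$ and a Pareto curve $G$ with index in $\Gamma$, define the discrepancy
\[
D_m(k,G)=\Big\lceil\,\sup\big\{|R(t)-k-G(t)|:\ m/4\le G(t)\le4m\big\}\Big\rceil .
\]
This is a positive integer. Let $m_j=2^{-j}K$ and $B=\lfloor\frac14\log_2(1/\eta)\rfloor$.

\begin{enumerate}
\item Let $k_0$ be the largest integer $k\le n/2$ such that $D_K(k,G)\le\eta K$ for some $G$, and let $G_0$ be such a curve.
\item For $j=1,2,\ldots$, let $(k_j,G_j)$ minimize $D_{m_j}(k,G)$ subject to $|k-k_{j-1}|\le m_j/8$. Accept this fit if the minimum is at most $\eta m_j$, and stop otherwise. Let $J$ be the last accepted index.
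\item Let $\hat k$ be the integer of $[0,n]$ closest to the mean of $k_{J-B+1},\ldots,k_J$, and let
\[
\hat V(t)=\begin{cases}G_J(t)&\text{if }G_J(t)\le m_J,\\ R(t)-k_J&\text{otherwise.}\end{cases}
\]
\item If the index of $G_0$ exceeds $-1$, select $\hat I=\{i:Z_i>\hat t\}$, where $\hat t$ minimizes $2\hat V-R$ to within~$1$. Otherwise let $\hat I$ consist of the $\hat k$ largest scores.
\end{enumerate}

If step 1 has no solution, or if $J<B$, the procedure aborts and returns $\hat k=0$, $\hat V=R$, $\hat I=\emptyset$. Ties and other choices may be resolved in any measurable way.

Step 1 roughly locates the end of the null sample. Step 2 approaches it with shrinking windows, until non-null terms or sampling noise spoil the fit. Stopping at the first inconsistent scale is in the spirit of Lepski's method \cite{Lepski}. Minimizing an estimate of $2V-R$ is the principle of \cite{SXF}, where the null is known.

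\subsection{Oracle inequality}

Let $\cV_\gamma$ be the set of continuous cdfs $F$ whose tail quantile function $Q(u)=F^{-1}(1-u)$ is continuously differentiable on $(0,1)$, with $Q'<0$ and
\begin{equation}\label{eq:vm}
\lim_{u\to0}\frac{Q'(ux)}{Q'(u)}=x^{-1-\gamma},\qquad x>0 .
\end{equation}
For a density $f$ which is positive and continuous inside an interval carrying all the mass, (\ref{eq:vm}) follows from the von Mises condition $((1-F)/f)'\to\gamma$ at the right endpoint \cite[Section 1.1]{dHF}. Gaussian, Subbotin, Gamma and lognormal variables have $\gamma=0$, Student and Fisher variables have $\gamma>0$, and the same holds for their absolute values. The Beta$(p,q)$ distribution has $\gamma=-1/q$. No rate of convergence is required in~(\ref{eq:vm}).

We work in the following framework.
\begin{itemize}
\item[{\bf AF1}] The set $I^\star$ is fixed, with $n_1\le n/2$. The non-null scores are arbitrary, and may depend on the null scores.
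\item[{\bf AF2}] The null scores have a common cdf $F\in\cV_\gamma$, with $\gamma\in\Gamma$.
\item[{\bf AF3}] For some $\beta$, $\operatorname{Var}V(t)\le\beta\,\E V(t)$ for all $t$.
\end{itemize}

Assumption {\bf AF3} holds with $\beta=d+1$ if each null score is independent of all but $d$ others. By Gebelein's inequality, it also holds for a Gaussian noise field with $\max_i\sum_j|\operatorname{corr}(\varepsilon_i,\varepsilon_j)|\le\beta$.

\begin{theorem}[Oracle inequality without a noise model]\label{th:upper}
For all $\delta,\tau\in(0,1)$ there is a tolerance $\eta=\eta(\delta,\tau)$ with the following property. Assume {\bf AF1}--{\bf AF3} and $n^{4/5}\le K\le u_0n$, where $u_0>0$ depends only on $F$ and $\eta$. Then, on the event $\{c^\star\le\eta^2K\}$:
\begin{itemize}
\item[i)] $|\hat k-n_1|\le(1+\delta)c^\star+\xi$;
\item[ii)] if $\gamma>-1$,
\[
c(\hat I)\le(1+\delta)c^\star+\xi,\qquad\text{and}\qquad|\hat V(t)-V(t)|\le\delta\,c(t)+\xi\quad\text{for all }t;
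\]
\item[iii)] if $\gamma<-1$, $c(\hat I)\le(2+\delta)c^\star+\xi$.
\end{itemize}
The variable $\xi\ge0$ does not depend on the non-null scores. It satisfies $\E\,\xi^{1/10}\le C(\delta,\tau)(1+\beta)$, and $\E\,\xi\le C(\delta,\tau)$ if the null scores are independent.
\end{theorem}

With $K=n/\log\log n$, for instance, the procedure does not depend on $F$, and the theorem applies to every $F$ in {\bf AF2} once $n$ is large. The remainder $\xi$ is $O_P(1)$, with no logarithmic factor. The condition on $c^\star$ is not a sparsity condition: $n_1$ may be of order $n$.

The consistency proofs of \cite{LL,KL} work on the event of perfect separation, $c^\star=0$. As stated in \cite[Theorem 2]{KL}, they give an error of order at most $\sqrt n$ on $n_1$, with $F$ known. On the same event, i) gives an error $O_P(1)$ with $F$ unknown.

\paragraph{Remark.} Suppose that $n_1\le K$, and replace $n/2$ by $K$ in step 1. Then Theorem~\ref{th:upper} holds for every continuous $F$ in a max-domain of attraction of index $\gamma\in\Gamma$, with no density assumption. This is shown at the end of Appendix~\ref{app:upper}.

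\section{The best possible constant}\label{sec:lower}

We state the lower bounds in the mixture model. Fix a sequence $L_n\to\infty$ with $L_n=o(n)$. A \emph{scenario} consists of a null cdf $F$, which does not depend on $n$, and of proportions $\pi_n\le1/4$ and arbitrary cdfs $F_{1,n}$. Independently for each $i$, the score $Z_i$ is null with cdf $F$ with probability $1-\pi_n$, and non-null with cdf $F_{1,n}$ otherwise. We require
\begin{equation}\label{eq:budget}
\inf_t\E\,c(t)=O(L_n).
\end{equation}
A selection rule $\hat I=\hat I_n(Z_1,\ldots,Z_n)$ may be randomized and need not be a threshold. We say that it \emph{has constant $A$ on $\cV_\gamma$} if, in every scenario with $F\in\cV_\gamma$,
\[
\big(c(\hat I)-A\,c^\star\big)_+=O_P(1).
\]
No uniformity in $F$ is asked for, and the rule may use $\gamma$. Let $A^\star(\gamma)$ be the infimum of the constants that some rule has.

\begin{theorem}[Price of an unknown null distribution]\label{th:price}
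For every such sequence $(L_n)$,
\[
A^\star(\gamma)=\begin{cases}1&\text{if }\gamma>-1,\\ +\infty&\text{if }\gamma=-1,\\ 2&\text{if }\gamma<-1.\end{cases}
\]
Moreover, for every $\gamma$:
\begin{itemize}
\item[i)] no rule has constant exactly $1$ on $\cV_\gamma$;
\item[ii)] if $O(L_n)$ is replaced by $o(n)$ in~(\ref{eq:budget}), no rule has a finite constant on $\cV_\gamma$.
\end{itemize}
\end{theorem}

The three cases can be understood on the curves $(b-t)_+^\alpha$, which have index $\gamma=-1/\alpha$. Moving the endpoint $b$ by $h$ changes the curve by about $\alpha h(b-t)^{\alpha-1}$. If $\alpha>1$, this change grows away from the endpoint, and a few non-null terms cannot imitate it. If $\alpha=1$, it is a constant, which is confounded with $n_1$. If $\alpha<1$, it fades out. The number of null terms can then be recovered, but not the place where they end, and this costs a factor $2$.

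Statement i) shows that $\delta$ cannot be set to zero in Theorem~\ref{th:upper}. Statement ii) shows that a restriction such as $c^\star\le\eta^2K$ is needed. Thus the window parameter, which \cite{KL} removed for a known null, cannot be removed for a nonparametric one.

\section{Application to the selection of non-zero means}\label{sec:appli}

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{th:upper}, suppose that $\gamma>-1$, that all the scores are independent, and that $\inf_t\E\,c(t)<\eta^2K/2$. Then
\[
\E\,c(\hat I)\le(1+\delta)\inf_t\E\,c(t)+C(\delta,\tau).
\]
\end{corollary}

\begin{proof}
We have $\E\,c^\star\le\inf_t\E\,c(t)$. For fixed $t$, $c(t)$ is a sum of independent Bernoulli variables, so Chernoff's bound gives $\Pb(c^\star>\eta^2K)\le e^{-\eta^2K/6}$. Finally $c(\hat I)\le n$, and $ne^{-\eta^2K/6}$ is bounded because $K\ge n^{4/5}$.
\end{proof}

\paragraph{Constant signal-to-noise ratio.} Take a fixed proportion $\pi\le1/2$ of non-null terms with a fixed cdf $F_1$, as in the simulations of \cite{KL}. The oracle error rate is $\rho=\inf_t\{(1-\pi)(1-F(t))+\pi F_1(t)\}$. If $K=un$ with $u\le u_0$ and $\rho<\eta^2u/2$, Corollary~\ref{cor} gives $\limsup\E\,c(\hat I)/n\le(1+\delta)\rho$. The overlap between the groups must be small, but it need not vanish.

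\paragraph{Sharp Gaussian boundary.} In model~(\ref{eq:model}) with independent standard Gaussian noise, suppose that $n_1\to\infty$, $n_1=o(n)$, and $|\mu_i|\ge\sqrt{2\log(n/n_1)}+b$ on $I^\star$. The minimax classification risk is $(1-\Phi(b)+o(1))n_1$, where $\Phi$ is the Gaussian cdf \cite[Theorem 7]{ACR}. It is attained by the threshold $\sqrt{2\log(n/n_1)}$. By Corollary~\ref{cor}, if $n_1=o(K)$, our procedure attains it up to the factor $1+\delta$, without being told that the noise is Gaussian.

\paragraph{False discovery proportion.} Since $c(t)\le R(t)+n_1$, Theorem~\ref{th:upper} ii) gives, simultaneously for all $t$ such that $R(t)\ge\lambda n_1>0$,
\[
\left|\frac{\hat V(t)}{R(t)}-\frac{V(t)}{R(t)}\right|\le\delta\Big(1+\frac1\lambda\Big)+\frac{\xi}{\lambda n_1}.
\]
This holds beyond the sparsity boundary $n/\log n$ of \cite{RV}. There is no conflict, since we claim nothing here about thresholds which make only $o(n_1)$ detections.

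\section{Conclusion}\label{sec:conclusion}

The principle of the random threshold, applied across scales, makes a noise model unnecessary for classification. For $\gamma>-1$, not knowing the null distribution costs an arbitrarily small fraction of the oracle loss. For $\gamma<-1$ it costs a factor $2$, and for $\gamma=-1$ no guarantee of this kind exists.

Several points are not settled here. We have not studied the limit of the original RT statistic. Our constants are not optimized: the tolerance given by the proof is very small, and a practical calibration would need numerical work. The lower bounds use arbitrary alternatives, and may not persist if the non-null terms must be shifts of the noise. Finally, we do not know whether the infimum $2$ is attained for $\gamma<-1$.

\appendix

\section{Proof of Theorem \ref{th:upper}}\label{app:upper}

In this appendix, $C$ and the constants implicit in $O(\cdot)$ depend only on $\tau$, and $\eta$ is small enough in terms of $\tau$. Let $\kappa=\tau/2$. At scale $m$, we call $\{t:m/4\le G(t)\le4m\}$ the \emph{window} of $G$, and $\{t:m\le G(t)\le2m\}$ its \emph{core}.

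\subsection{Rigidity of Pareto curves}

\begin{lemma}\label{lem:rigid}
There is $\eta_0=\eta_0(\tau)>0$ such that the following holds. Let $G$ and $H$ be Pareto curves with indices $\gamma\in\Gamma$ and $\gamma'\in\Gamma\cup\{-1\}$. Let $d\in\mathbb R$ and $0<r\le\eta_0m$, and suppose that $|H-G-d|\le r$ on the core of $G$ at scale $m$. Then:
\begin{itemize}
\item[a)] $|d|\le Cr$, and $\gamma'$ lies strictly on the same side of $-1$ as $\gamma$;
\item[b)] if $\gamma>-1$, then $|H(t)-G(t)|\le Cr\,\big((G(t)+r)/m\big)^{\kappa}$ whenever $G(t)\le4m$.
\end{itemize}
\end{lemma}

\begin{proof}
By rescaling, assume that $m=1$, $G^{-1}=\psi_\gamma$ and $H^{-1}=b+a\psi_{\gamma'}$. We may assume $r\le1/8$.

a) Let $h=H\circ\psi_\gamma$, so that $|h(x)-x-d|\le r$ on $[1,2]$. Since $h(1)\ge0$, we have $d\ge-1-r$. Hence the interval $E=[3/2+d-r,\,2+d+r]$ has left endpoint at least $1/4$, and the ratio of its endpoints is at most $4$. For $x,y\in[3/2,2]$, the values $h(x)$ and $h(y)$ lie in $E$, and the relation $b+a\psi_{\gamma'}\circ h=\psi_\gamma$ gives
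\[
\int_{h(x)}^{h(y)}a\,u^{-1-\gamma'}du=\int_x^yu^{-1-\gamma}du .
\]
The function $au^{-1-\gamma'}$ varies by a bounded factor on $E$, and $h(2)-h(3/2)\ge1/4$. It is therefore bounded by $C$ on $E$. Moving the limits of integration by at most $r$, we get
\[
\int_x^y\big\{a(u+d)^{-1-\gamma'}-u^{-1-\gamma}\big\}\,du=O(r),\qquad x,y\in[3/2,2].
\]
Cut $[3/2,2]$ into seven equal intervals. The first, third, fifth and seventh contain points $u_1<u_2<u_3<u_4$ where the integrand is $O(r)$. As $u^{-1-\gamma}\ge1/C$, the function
\[
\phi(u)=\log a-(1+\gamma')\log(u+d)+(1+\gamma)\log u
\]
is $O(r)$ at these points. The mean value theorem gives $v_1\in(u_1,u_2)$ and $v_2\in(u_3,u_4)$ such that
\[
v_i\,\phi'(v_i)=(1+\gamma)-(1+\gamma')\frac{v_i}{v_i+d}=O(r),\qquad i=1,2.
\]
Since $|1+\gamma|\ge\tau$ and $|1+\gamma'|\le1/\tau$, this forces $v_i+d\le4/\tau^2$ when $r$ is small. Multiplying by $v_i+d$ yields
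\[
(\gamma-\gamma')v_i+(1+\gamma)d=O(r),\qquad i=1,2.
\]
As $v_2-v_1\ge1/14$, we obtain $\gamma-\gamma'=O(r)$, and then $d=O(r)$. This proves a). In addition, $\phi(u_1)=O(r)$ gives $a=1+O(r)$, and $b=\psi_\gamma(2)-a\psi_{\gamma'}(h(2))=O(r)$.

b) Let $(\gamma_s,a_s,b_s)$, $0\le s\le1$, run linearly from $(\gamma,1,0)$ to $(\gamma',a,b)$. Then $1+\gamma_s\ge\tau$. Let $g(s)\in[0,\infty]$ be the value at $t$ of the corresponding Pareto curve. For $0<x<\infty$, the sign of $g(s)-x$ is that of $b_s+a_s\psi_{\gamma_s}(x)-t$, so $g$ is continuous. For $0<x\le5$,
\[
|\psi_{\gamma_s}(x)|+|\partial_\gamma\psi_{\gamma_s}(x)|\le C\max(1,x^{-\gamma_s})(1+\log^2x).
\]
Where $0<g\le5$, implicit differentiation of $b_s+a_s\psi_{\gamma_s}(g)=t$ therefore gives
\[
|g'|\le Cr\max(g^{1+\gamma_s},g)(1+\log^2g)\le Cr\,g^{\kappa}.
\]
A continuous non-negative function whose derivative is bounded wherever the function is positive is Lipschitz with the same bound. Starting from $g(0)=G(t)\le4$, we first get $g\le G(t)+Cr<5$ on $[0,1]$. A second application gives $|g(1)-g(0)|\le Cr(G(t)+r)^\kappa$.
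\end{proof}

\subsection{Deterministic analysis of the procedure}

Let $t^\star$ minimize $c$, and write $V^\star=V(t^\star)$ and $M^\star=M(t^\star)$.

\begin{proposition}\label{prop}
Let $\gamma\in\Gamma$, $n_1\le n/2$ and $\max(c^\star,1/\eta)\le\ell\le\eta^2K$. Suppose that the null scores satisfy:
\begin{itemize}
\item[{\bf N1}] For each $j\ge0$ with $m_j\ge\ell$, there is a Pareto curve $P_j$ of index $\gamma$ such that $|V-P_j|\le\eta^2m_j$ wherever $\min(V,P_j)\le8m_j$.
\item[{\bf N2}] For each $v\in[0,n_0/2]$, there is a Pareto curve $H$ of index $\gamma$ or $-1$ such that $|V-H|\le\eta K$ wherever $v\le V\le v+3K$.
\end{itemize}
Then the procedure does not abort, the index of $G_0$ is on the same side of $-1$ as $\gamma$, and:
\begin{itemize}
\item[a)] $\hat k$ is within $C\ell/B$ of the interval $[n_1-M^\star,n_1]$;
\item[b)] if $\gamma>-1$, then $|\hat V(t)-V(t)|\le C\eta^\kappa(V(t)+\ell)$ for all $t$.
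\end{itemize}
\end{proposition}

\begin{proof}
Windows and cores of $G_j$ and $P_j$ are taken at scale $m_j$. We write $r_j=D_{m_j}(k_j,G_j)$. Two consequences of monotonicity will be used repeatedly. First,
\begin{equation}\label{eq:left}
V(t)>\ell\quad\Longrightarrow\quad t<t^\star\ \text{ and }\ M(t)\le M^\star\le\ell .
\end{equation}
Second, for $j\le J$,
\begin{equation}\label{eq:window}
m_j/3\le R(t)-k_j\le3m_j\quad\Longrightarrow\quad t\text{ lies in the window of }G_j .
\end{equation}
Indeed, $R-k_j$ is at least $(4-\eta)m_j$ at the left end of this window, and at most $(1/4+\eta)m_j$ at its right end.

\medskip\noindent\emph{Step 1: reference fits.}
Call $j\ge0$ \emph{coarse} if $m_j\ge\eta^{-1/4}\ell$. For coarse $j$, consider the interval
\[
S_j=\{t:\ m_j/8<V(t)\le8m_j\}.
\]
It contains the window of $P_j$ by {\bf N1}, and lies to the left of $t^\star$ by~(\ref{eq:left}). Let $\Delta_j$ be the number of non-null scores in $S_j$. A point belongs to at most six of these intervals, so
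\begin{equation}\label{eq:sum}
\sum_{j\text{ coarse}}\Delta_j\le6M^\star\le6\ell .
\end{equation}
Set
\[
k_j^\circ=n_1-\min_{S_j}M\in[n_1-M^\star,n_1],\qquad e_j=\Delta_j+\eta^2m_j+1\le2\ell+\eta^2m_j .
\]
By~(\ref{eq:identity}) and {\bf N1},
\begin{equation}\label{eq:ref}
|R-k_j^\circ-P_j|\le e_j-1\ \text{ on }S_j,\qquad\text{hence}\qquad D_{m_j}(k_j^\circ,P_j)\le e_j .
\end{equation}

Now suppose that $j\le J$ is coarse and that $|k_j-n_1|\le m_j/4$. On the core of $G_j$ we have $V\ge R-n_1\ge(3/4-\eta)m_j>\ell$. By~(\ref{eq:left}), $V=R-n_1+M\le3m_j$ there. So this core lies in $S_j$, and on it
\begin{equation}\label{eq:truth}
|P_j-G_j-(k_j-k_j^\circ)|\le r_j+e_j\le4\eta^{1/4}m_j .
\end{equation}
Lemma~\ref{lem:rigid} then gives
\begin{equation}\label{eq:kj}
|k_j-k_j^\circ|\le C(r_j+e_j).
\end{equation}

\medskip\noindent\emph{Step 2: the initial fit.}
We have $D_K(n_1,P_0)\le\ell+\eta^2K+1\le\eta K$. So $k_0$ exists, and $v=k_0-n_1$ lies in $[0,n/2-n_1]\subset[0,n_0/2]$. On the core of $G_0$, $V\ge R-n_1\ge v+(1-\eta)K>\ell$. Hence $M\le\ell$ and $|V-G_0-v|\le2\eta K$ there, and in particular $v\le V\le v+3K$. The curve $H$ of {\bf N2} thus satisfies $|H-G_0-v|\le3\eta K$ on this core. By Lemma~\ref{lem:rigid}, $H$ cannot have index $-1$, the index of $G_0$ is on the same side of $-1$ as $\gamma$, and $|k_0-n_1|\le C\eta K$.

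\medskip\noindent\emph{Step 3: the procedure reaches the scale $\ell/\eta$.}
Let $j_0$ be the last index with $m_j\ge4\ell/\eta$. Then $m_{j_0}<8\ell/\eta$, so $2^{j_0}>1/(8\eta)$ and $j_0\ge B$. Every $j\le j_0$ is coarse and has $e_j\le\eta m_j$. We show by induction that each $j\le j_0$ is accepted, with
\begin{equation}\label{eq:ind}
|k_j-n_1|\le C_1\eta m_j
\end{equation}
for a constant $C_1=C_1(\tau)$. Step 2 covers $j=0$.

If~(\ref{eq:ind}) holds for $j-1$, then $|k_{j-1}-k_j^\circ|\le2C_1\eta m_j+\ell\le m_j/8$. So $(k_j^\circ,P_j)$ competes in the $j$th minimization. By~(\ref{eq:ref}), $r_j\le e_j\le\eta m_j$, and $j$ is accepted. Also $|k_j-n_1|\le m_j/8+2C_1\eta m_j\le m_j/4$, so~(\ref{eq:kj}) gives $|k_j-n_1|\le(2C+1)\eta m_j$. The constant $C$ of~(\ref{eq:kj}) does not depend on $C_1$. The induction closes if we choose first $C_1$ large, then $\eta$ small. In particular $J\ge j_0\ge B$.

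\medskip\noindent\emph{Step 4: consecutive fits agree.}
Let $1\le j\le J$. On the core of $G_j$, $R-k_{j-1}$ lies between $(7/8-\eta)m_j$ and $(17/8+\eta)m_j$. By~(\ref{eq:window}), this core lies in the window of $G_{j-1}$, and on it
\begin{equation}\label{eq:consec}
|G_{j-1}-G_j-(k_j-k_{j-1})|\le3\eta m_j .
\end{equation}
This holds even if the window consists mostly of non-null scores. By Lemma~\ref{lem:rigid}, all the $G_j$ have their index on the same side of $-1$, and $|k_j-k_{j-1}|\le C\eta m_j$. Summing, and using~(\ref{eq:ind}), we get for $0\le i\le j\le J$
\begin{equation}\label{eq:drift}
|k_j-k_i|\le C\eta m_i,\qquad|k_j-n_1|\le C(\ell+\eta m_j).
\end{equation}

\medskip\noindent\emph{Step 5: proof of a).}
For coarse $j\in[1,J]$, (\ref{eq:drift}) shows that $|k_{j-1}-k_j^\circ|$ and $|k_j-n_1|$ are at most $C\eta^{1/4}m_j\le m_j/8$. So again $r_j\le e_j$, and~(\ref{eq:kj}) gives $|k_j-k_j^\circ|\le Ce_j$.

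Let $J'\ge j_0$ be the last coarse index not exceeding $J$, and let $\tilde k$ be the mean of the $k_j$ over $J'-B<j\le J'$. For these $j$, $m_j\le2^Bm_{j_0}\le8\eta^{-5/4}\ell$. By~(\ref{eq:sum}), the distance from $\tilde k$ to $[n_1-M^\star,n_1]$ is at most
\[
C\big(\ell/B+\eta^{3/4}\ell+1\big)\le C\ell/B .
\]
If $J'=J$, then $\tilde k$ is the mean which defines $\hat k$. Otherwise $m_{J'}<2\eta^{-1/4}\ell$. By~(\ref{eq:drift}), the $k_j$ with $J'-B<j\le J$ are then within $C\eta2^Bm_{J'}\le C\eta^{1/2}\ell$ of each other, and so are the two means. Passing to the closest integer of $[0,n]$ adds at most $1$ to the distance. This proves a).

\medskip\noindent\emph{Step 6: proof of b).}
Let $\gamma>-1$. Put $H_{j_0}=P_{j_0}$, and $H_i=G_{i-1}$ for $j_0<i\le J$. Apply Lemma~\ref{lem:rigid}~b) with $r=3\eta m_i$, to~(\ref{eq:truth}) if $i=j_0$ and to~(\ref{eq:consec}) otherwise. Whenever $G_i(t)\le4m_i$, we obtain
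\begin{equation}\label{eq:link}
|H_i(t)-G_i(t)|\le C\eta\,m_i^{1-\kappa}\big(G_i(t)+\eta m_i\big)^\kappa\le C\eta m_i .
\end{equation}

Fix $j\in[j_0,J]$ and $t$ with $G_j(t)\le4m_j$. By downward induction, the last bound in~(\ref{eq:link}) shows that $G_i(t)\le4m_i$ for all $i\in[j_0,j]$, and that $P_{j_0}(t)\le8m_{j_0}$. Hence $|P_{j_0}(t)-V(t)|\le8\eta\ell$ by {\bf N1}. Summing the same bound gives
\[
G_i(t)\le V(t)+C\ell,\qquad j_0\le i\le j .
\]
We insert this into the middle bound of~(\ref{eq:link}) and sum again:
\begin{equation}\label{eq:Gj}
|G_j(t)-V(t)|\le8\eta\ell+C\eta\,(V(t)+\ell)^\kappa\sum_{i\ge j_0}m_i^{1-\kappa}\le C\eta^\kappa(V(t)+\ell).
\end{equation}

If $G_J(t)\le m_J$, then~(\ref{eq:Gj}) with $j=J$ is the claim. Otherwise $\hat V(t)=R(t)-k_J$, which is at least $(1-\eta)m_J$ by monotonicity, and two cases remain.

If $\hat V(t)\le m_{j_0}$, choose $j\in[j_0,J]$ with $m_j/2\le\hat V(t)\le m_j$. By~(\ref{eq:drift}) and~(\ref{eq:window}), $t$ lies in the window of $G_j$. Therefore
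\[
|\hat V(t)-G_j(t)|\le C\eta m_j\le C\eta\,G_j(t)\le C\eta(V(t)+\ell),
\]
and~(\ref{eq:Gj}) gives the claim.

If $\hat V(t)>m_{j_0}$, note that $|k_J-n_1|\le C\ell$ by~(\ref{eq:drift}). So $V(t)\ge R(t)-n_1\ge m_{j_0}-C\ell\ge\ell/\eta$. By~(\ref{eq:left}),
\[
|\hat V(t)-V(t)|=|n_1-k_J-M(t)|\le C\ell\le C\eta V(t).
\]
\end{proof}

\subsection{Regularity of the null sample}

Let $\bar V=\E V=n_0(1-F)$, and
\[
\zeta=\max\left\{1,\ \sup_t\frac{|V(t)-\bar V(t)|}{(1+\bar V(t))^{3/4}}\right\}.
\]

\begin{lemma}\label{lem:zeta}
Under {\bf AF3}, $\E\zeta^2\le C(1+\beta)$. For independent null scores, $\E\zeta^{20}\le C$.
\end{lemma}

\begin{proof}
For integers $i\ge1$ with $i^4<n_0$, choose $t_i$ with $\bar V(t_i)=i^4$, and let $T_i=V(t_i)-i^4$. The functions $V$ and $\bar V$ are monotone with values in $[0,n_0]$, and $(i+1)^4-i^4\le4(i+1)^3$. Hence $\zeta\le C(1+\max_i|T_i|/i^3)$ almost surely. Under {\bf AF3}, $\sum_i\E T_i^2/i^6\le\beta\sum_ii^{-2}$. Under independence, Rosenthal's inequality gives $\E T_i^{20}\le Ci^{40}$, so $\sum_i\E T_i^{20}/i^{60}\le C$.
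\end{proof}

\begin{lemma}\label{lem:null}
Let $F\in\cV_\gamma$, $n_0\ge n/2$ and $\nu=\eta^2/11$. There is $u_0=u_0(F,\eta)\in(0,1]$ such that, for $K\le u_0n$, condition {\bf N1} holds whenever $\ell\ge2(\zeta/\nu)^4$, and {\bf N2} holds whenever $\zeta(1+n)^{3/4}\le\eta K/2$.
\end{lemma}

\begin{proof}
The convergence in~(\ref{eq:vm}) is locally uniform in $x$ \cite[Section 1.5]{BGT}. Together with the continuity of $Q'$, this provides $\Lambda\ge9$ such that
\begin{equation}\label{eq:flat}
|Q'(u')/Q'(u)-1|\le\nu\qquad\text{if }0<u\le1/2\text{ and }|u'/u-1|\le4/\Lambda .
\end{equation}
By integration it also gives, with $a(u)=u|Q'(u)|$,
\begin{equation}\label{eq:mda}
\lim_{u\to0}\frac{Q(ux)-Q(u)}{a(u)}=\psi_\gamma(x),\qquad x>0 .
\end{equation}

For $u=m/n_0$, let $P$ be the Pareto curve defined by $P^{-1}(mx)=Q(u)+a(u)\psi_\gamma(x)$. In the variable $y=(t-Q(u))/a(u)$, the function $P/m$ does not depend on $u$. By~(\ref{eq:mda}), the monotone function $\bar V/m$ converges to it pointwise on the half-line $y\ge\psi_\gamma(\Lambda+5)$. The convergence is uniform there, since the functions are non-negative and the limit is continuous and vanishes at infinity. To the left of this half-line, both functions eventually exceed $\Lambda+4$. So there is $u_0$ such that, for all $m\le u_0n$,
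\begin{equation}\label{eq:approx}
|\bar V-P|\le\nu m\qquad\text{wherever }\min(\bar V,P)\le(\Lambda+4)m .
\end{equation}

\emph{Condition {\bf N1}.} Let $2(\zeta/\nu)^4\le m\le K$. By Young's inequality,
\[
|V-\bar V|\le\nu(1+\bar V)+\zeta^4/\nu^3\le\nu(\bar V+m).
\]
If $\min(V,P)\le8m$, this bound or~(\ref{eq:approx}) gives $\bar V\le9m$. Then $|V-P|\le11\nu m=\eta^2m$.

\emph{Condition {\bf N2}.} Here $|V-\bar V|\le\eta K/2$ everywhere. It suffices to approximate $\bar V$ within $\eta K/2$ on the set $\{|\bar V-v|\le4K\}$. If $v\le\Lambda K$, use~(\ref{eq:approx}) with $m=K$. Otherwise let $u=v/n_0$ and
\[
H(t)=\big(v+n_0(t-Q(u))/Q'(u)\big)_+,
\]
which is a Pareto curve of index $-1$. A point of the set is $t=Q(u')$, with $u'=\bar V(t)/n_0$ and $|u'/u-1|\le4/\Lambda$. By~(\ref{eq:flat}), $|H(t)-\bar V(t)|\le\nu|\bar V(t)-v|\le4\nu K\le\eta K/2$.
\end{proof}

\subsection{End of the proof}

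Let $\ell_0=2(\zeta/\nu)^4\ge1/\eta$. Since $K\ge n^{4/5}$, there is $z_\eta>0$ such that $\zeta\le z_\eta n^{1/20}$ implies both $\ell_0\le\eta^2K$ and $\zeta(1+n)^{3/4}\le\eta K/2$.

Suppose first that $\zeta\le z_\eta n^{1/20}$ and $c^\star\le\eta^2K$. By Lemma~\ref{lem:null}, Proposition~\ref{prop} applies with $\ell=\max(c^\star,\ell_0)$. Part a) gives
\[
|\hat k-n_1|\le c^\star+C\ell/B .
\]

If $\gamma>-1$, part b) gives $|\hat V-V|\le\omega(c+\ell)\le\omega(2c+\ell_0)$, with $\omega=C\eta^\kappa$. By~(\ref{eq:identity}) and the definition of $\hat t$,
\[
c(\hat t)\le c^\star+1+2\omega\big(c(\hat t)+\ell\big)+2\omega(c^\star+\ell).
\]
Hence $c(\hat I)\le c^\star+C\eta^\kappa\ell$.

If $\gamma<-1$, the number $R(t^\star)=n_1-M^\star+V^\star$ is within $c^\star$ of every point of $[n_1-M^\star,n_1]$. The sets $\hat I$ and $\{i:Z_i>t^\star\}$ are nested, so part a) gives
\[
c(\hat I)\le c^\star+|\hat k-R(t^\star)|\le2c^\star+C\ell/B .
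\]

We now fix $\eta$ so small that the factors $C/B$ and $C\eta^\kappa$ above are at most $\delta/2$. All the bounds of the theorem then hold with remainder $\ell_0$.

Suppose next that $\zeta>z_\eta n^{1/20}$. Any accepted fit has $k_j\ge-5K$, so $0\le\hat V\le6n$. All the left-hand sides in the theorem are then at most $6n\le6(\zeta/z_\eta)^{20}$.

In both cases the bounds hold with $\xi=(2\nu^{-4}+6z_\eta^{-20})\zeta^{20}$, whose moments are given by Lemma~\ref{lem:zeta}. \hfill$\square$

\medskip
For the remark after Theorem~\ref{th:upper}, note that with $k_0\le K$ the proof of Proposition~\ref{prop} uses {\bf N2} only for $v\le K$. We may then take $\Lambda=9$ and do without~(\ref{eq:flat}). Only~(\ref{eq:mda}) is needed, for some positive function $a$, and this property characterizes the max-domain of attraction of index $\gamma$ \cite[Theorem 1.1.6]{dHF}.

\section{Proof of Theorem \ref{th:price}}\label{app:lower}

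The lower bounds give two readings of the same data distribution, as is classical in contamination models (see \cite{RV}). Because the null cdf of a scenario cannot depend on $n$, we combine this with standard averaging and diagonal arguments. Scenarios only need to be defined for large $n$.

\subsection{Upper bounds}

Let $\gamma\ne-1$. Choose $\tau$ such that $\gamma\in\Gamma$, and take $K=\max(n^{4/5},\sqrt{nL_n})=o(n)$. In any scenario, $n_1\le n/2$ with probability tending to one. So does $c^\star\le\eta^2K$, by~(\ref{eq:budget}) and Markov's inequality. Applying Theorem~\ref{th:upper} conditionally on $I^\star$, for arbitrary $\delta$, gives $A^\star(\gamma)\le1$ if $\gamma>-1$ and $A^\star(\gamma)\le2$ if $\gamma<-1$.

\subsection{Lower bounds for $\gamma\le-1$}

We will define two families of scenarios $\mathcal S_b$ and $\mathcal S'_b$, $b\in[0,2]$, and a sequence $h=h_n\to0$ of positive numbers. At sample size $n$, the scores will have the same distribution under $\mathcal S_b$ and $\mathcal S'_{b+h}$.

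Suppose that a rule has constant $A$. Let $p_n(b)$ and $p'_n(b)$ be the probabilities of the event $\{c(\hat I)>Ac^\star+\sqrt{L_n}\}$ under $\mathcal S_b$ and $\mathcal S'_b$. They tend to zero for each $b$. By dominated convergence,
\[
\int_0^1\big(p_n(b)+p'_n(b+h)\big)\,db\le\int_0^2(p_n+p'_n)\,db\longrightarrow0 .
\]
So $p_n(b_n)+p'_n(b_n+h)\to0$ for some sequence $(b_n)$. Couple $\mathcal S_{b_n}$ and $\mathcal S'_{b_n+h}$ so that they share the same scores and the same $\hat I$. Let $I,I'$ be their non-null sets and $c^\star,c'^\star$ their oracle losses. By the triangle inequality, with probability tending to one,
\begin{equation}\label{eq:two}
|I\triangle I'|\le A(c^\star+c'^\star)+2\sqrt{L_n}.
\end{equation}

\emph{Case $\gamma=-1$.} In both $\mathcal S_b$ and $\mathcal S'_b$, the null is uniform on $(0,e^b)$. Define $h$ by $1-e^{-h}=L_n/n$. In $\mathcal S_b$, let $\pi_n=L_n/n$, with non-null scores uniform on $(e^b,e^{b+h})$. In $\mathcal S'_b$, let $\pi_n=0$. Under $\mathcal S_b$ and $\mathcal S'_{b+h}$, the scores are uniform on $(0,e^{b+h})$. We have $c^\star=c'^\star=0$, whereas $|I\triangle I'|=(1+o_P(1))L_n$. This contradicts~(\ref{eq:two}) for every finite $A$.

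\emph{Case $\gamma<-1$.} Let $\alpha=-1/\gamma\in(0,1)$. In both $\mathcal S_b$ and $\mathcal S'_b$, the null density is $f_b(t)=\alpha(b-t)^{\alpha-1}$ on $(b-1,b)$. Its tail quantile function is $b-u^{-\gamma}$, so its cdf belongs to $\cV_\gamma$. Define $h$ by $h^\alpha=L_n/n$, and let $\pi_n=h^\alpha/(1+h^\alpha)$. Since $\alpha<1$, we have $f_{b+h}\le f_b$ to the left of $b$. Thus $(f_{b+h}-f_b)_+$ is carried by $(b,b+h)$, $(f_b-f_{b+h})_+$ is carried by $(b-1,b)$, and both have integral $h^\alpha$. Take the non-null densities
\[
h^{-\alpha}(f_{b+h}-f_b)_+\ \text{ in }\mathcal S_b,\qquad h^{-\alpha}(f_{b-h}-f_b)_+\ \text{ in }\mathcal S'_b .
\]
Condition~(\ref{eq:budget}) holds because $n\pi_n\le L_n$. Under $\mathcal S_b$ and $\mathcal S'_{b+h}$, the scores have density $\max(f_b,f_{b+h})/(1+h^\alpha)$. The set $I$ consists of all the scores above $b$, so $c^\star=0$. The set $I'$ contains only scores below $b$, and $c'^\star\le|I'|$. Hence~(\ref{eq:two}) gives
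\[
|I|+|I'|\le A|I'|+2\sqrt{L_n}.
\]
Both cardinalities are $(1+o_P(1))L_n$, so $A\ge2$.

\subsection{The constant $1$ is not attained}

We prove i), which also gives $A^\star(\gamma)\ge1$. Fix $F\in\cV_\gamma$, with tail quantile function $Q$. For a positive, continuous and integrable function $W$ on $(0,1]$, let $F_W$ be the cdf of $Q(U)$, where $U$ has density proportional to $W$.

If $W$ is slowly varying at $0$, then $F_W\in\cV_\gamma$. Indeed, the cdf $\Omega$ of $U$ is then regularly varying at $0$ with index $1$ by Karamata's theorem, and so is $\Omega^{-1}$ \cite[Section 1.5]{BGT}. The tail quantile function of $F_W$ is $Q\circ\Omega^{-1}$, and its derivative $(Q'/\Omega')\circ\Omega^{-1}$ satisfies~(\ref{eq:vm}).

Suppose that a rule has constant $1$. Let $w_j(x)=\min\{3,\max(1,x^{-1/j})\}$, which equals $1$ for $x\ge1$ and $3$ for $x\le3^{-j}$. Starting from $W_0=1$ and $s_0=N_0=1$, we construct increasing sample sizes $N_j$, levels $s_j$, and functions
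\[
W_j(u)=W_{j-1}(u)\,w_j(u/s_j).
\]
Each $W_j$ is constant near $0$ and takes its values in $[1,3^j]$.

Given $W_{j-1}$, put $s=L_n/n$ and $W^{(n)}(u)=W_{j-1}(u)w_j(u/s)$. Since $W^{(n)}\ge W_{j-1}$, the cdf $F_{W^{(n)}}$ is that of the scores in a scenario with null $F_{W_{j-1}}$ and non-null part $W^{(n)}-W_{j-1}$. Here $\pi_n\le3^jL_n/n$, so~(\ref{eq:budget}) holds. The expected number of scores above $Q(3^{-j}s)$ tends to infinity, and each of them is non-null with probability $2/3$. Using this threshold, we see that $n_1-c^\star\to\infty$ in probability. As $c(\hat I)\ge n_1-|\hat I|$, the constant $1$ forces $|\hat I|\to\infty$ in probability. We can therefore choose $N_j>N_{j-1}$ so large that, with $s_j=L_{N_j}/N_j$,
\[
\Pb_{F_{W_j}}\big(|\hat I_{N_j}|>j\big)\ge\frac34,\qquad s_j\le3^{-j}s_{j-1},\qquad s_j\le\frac{6^{-j}}{4N_{j-1}} .
\]

Let $W=\lim W_j$, which is continuous on $(0,1]$. The intervals $(3^{-j}s_j,s_j)$ are disjoint, so $|d\log W/d\log u|\le1/j$ almost everywhere on $(0,s_j)$. Thus $W$ is slowly varying. Moreover
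\[
\int_0^1(W-W_j)\le\sum_{i>j}3^is_i\le\frac1{4N_j}.
\]
Hence $F_W\in\cV_\gamma$, and samples of size $N_j$ from $F_W$ and $F_{W_j}$ are within $1/4$ in total variation. In the scenario with null $F_W$ and $\pi_n=0$, we have $c^\star=0$, but $\Pb(c(\hat I_{N_j})>j)\ge1/2$ for all $j$. This is a contradiction.

\subsection{A bound on the oracle loss is needed}

We prove ii). Suppose that a rule has a finite constant in all scenarios with $\inf_t\E\,c(t)=o(n)$. For $j\ge4$, let $g_j$ be a continuous probability density with compact support in $(0,j^{-2})$, and let $\widetilde W_j=1-1/j+g_j/j$. Then $F_{\widetilde W_j}\in\cV_\gamma$. Reading this cdf as a null with $\pi_n=0$ shows that $|\hat I|=O_P(1)$ under it, for each fixed $j$. So there is a sequence $j(n)\to\infty$, with $j(n)\le\log n$, such that $\Pb(|\hat I|\le\sqrt n)\to1$ under $F_{\widetilde W_{j(n)}}$.

Now read the same distribution as a scenario with null $F$ and $\pi_n=1/j(n)$. The threshold $Q(j(n)^{-2})$ misses no non-null term, and its expected loss is at most $n/j(n)^2=o(n)$. Hence $c^\star=O_P(n/j(n)^2)$. But with probability tending to one,
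\[
c(\hat I)\ge n_1-\sqrt n=(1+o_P(1))\,n/j(n),
\]
which rules out any finite constant. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{ACR} K. Abraham, I. Castillo and \'E. Roquain. Sharp multiple testing boundary for sparse sequences. \emph{Ann. Statist.} 52, 2024. arXiv:2109.13601.

\bibitem{AC} E. Arias-Castro and S. Chen. Distribution-free multiple testing. \emph{Electron. J. Stat.} 11:1983--2001, 2017.

\bibitem{BC} R. F. Barber and E. J. Cand\`es. Controlling the false discovery rate via knockoffs. \emph{Ann. Statist.} 43:2055--2085, 2015.

\bibitem{BH} Y. Benjamini and Y. Hochberg. Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. Roy. Statist. Soc. B} 57:289--300, 1995.

\bibitem{BB} S. Bhattacharya and J. Beirlant. Outlier detection and a tail-adjusted boxplot based on extreme value theory. arXiv:1912.02595, 2019.

\bibitem{BKS} S. Bhattacharya, M. Kallitsis and S. Stoev. Data-adaptive trimming of the Hill estimator and detection of outliers in the extremes of heavy-tailed data. \emph{Electron. J. Stat.} 13, 2019. arXiv:1808.07704.

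\bibitem{BGT} N. H. Bingham, C. M. Goldie and J. L. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.

\bibitem{BLS} G. Blanchard, G. Lee and C. Scott. Semi-supervised novelty detection. \emph{J. Mach. Learn. Res.} 11:2973--3009, 2010.

\bibitem{BCFG} M. Bogdan, A. Chakrabarti, F. Frommlet and J. K. Ghosh. Asymptotic Bayes-optimality under sparsity of some multiple testing procedures. \emph{Ann. Statist.} 39:1551--1579, 2011.

\bibitem{BNST} C. Butucea, M. Ndaoud, N. A. Stepanova and A. B. Tsybakov. Variable selection with Hamming loss. \emph{Ann. Statist.} 46:1837--1875, 2018.

\bibitem{Efron} B. Efron. Large-scale simultaneous hypothesis testing: the choice of a null hypothesis. \emph{J. Amer. Statist. Assoc.} 99:96--104, 2004.

\bibitem{dHF} L. de Haan and A. Ferreira. \emph{Extreme Value Theory: An Introduction}. Springer, 2006.

\bibitem{KL} M. Keller and M. Lavielle. Random threshold for linear model selection, revisited. \emph{Stat. Interface} 5:263--275, 2012. arXiv:1010.5389.

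\bibitem{KG} S. Kotekal and C. Gao. Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350, 2024.

\bibitem{LL} M. Lavielle and C. Lude\~na. Random thresholds for linear model selection. \emph{ESAIM Probab. Stat.} 12:173--195, 2008.

\bibitem{Lepski} O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35:454--466, 1990.

\bibitem{NR} P. Neuvial and \'E. Roquain. On false discovery rate thresholding for classification under sparsity. \emph{Ann. Statist.} 40:2572--2600, 2012.

\bibitem{Pickands} J. Pickands. Statistical inference using extreme order statistics. \emph{Ann. Statist.} 3:119--131, 1975.

\bibitem{RV} \'E. Roquain and N. Verzelen. False discovery rate control with unknown null distribution: is it possible to mimic the oracle? \emph{Ann. Statist.} 50, 2022. arXiv:1912.03109.

\bibitem{SXF} J. A. Soloff, D. Xiang and W. Fithian. The edge of discovery: controlling the local false discovery rate at the margin. \emph{Ann. Statist.} 52, 2024. arXiv:2207.07299.

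\end{thebibliography}

\end{document}
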